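\documentclass[10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\nul}{\mathbf{null}}
\newcommand{\spn}{\mathbf{span}}
\newcommand{\Res}{\mathsf{Res}}

\begin{document}

\title{The Spanning-Tree Criterion for Subspace Consensus Is Exact on All
Graphs If and Only If the Null Spaces Satisfy a Pivot Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies when the limiting constraint network of Pan, Chen, Gong
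and Shao decides subspace consensus on connected undirected networks with
positive semi-definite matrix weights. Their theorem states that consensus
on a subspace $\V\subseteq\R^d$ is equivalent to the existence of a
$\V$-spanning tree in the limiting constraint network, provided that all
edge null spaces are spanned by subsets of one basis. We replace this
hypothesis by the weakest possible hypothesis on the family $\F$ of
permitted null spaces. For every $\F$ and every nonzero $\V$, the
equivalence holds on all networks with null spaces in $\F$ if and only if
$(\F,\V)$ satisfies a \emph{pivot condition}. For $\V=\R^d$, the condition
asks for coordinates in which the null spaces having an echelon pivot in the
same position share a nonzero vector. It is strictly weaker than the common
basis hypothesis, and under it subspace consensus is decided by at most $d$
connectivity tests. For arbitrary $\F$, we determine the smallest subspace
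that contains the limiting null spaces of all such networks achieving
consensus on $\V$. Finally, we show that a common basis is exactly what is
needed for the equivalence to hold for all $\V$ simultaneously.
\end{abstract}

\begin{IEEEkeywords}
Matrix-weighted networks, subspace consensus, limiting constraint network,
subspace spanning tree, pivot condition.
\end{IEEEkeywords}

\section{Introduction}

A basic attraction of the consensus protocol is that its outcome can be read
from the communication graph: with undirected links and positive scalar
weights, the agents agree precisely when the graph has a spanning tree
\cite{olfati}. Matrix weights, which appear in bearing-based localization
\cite{zhao} and in the synchronization of vector-valued systems \cite{tuna},
break this correspondence. A semi-definite weight forces its two agents to
agree only modulo its null space, so the outcome depends on the graph and on
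the relative position of the null spaces together.

Several graph-theoretic tests address this difficulty. A spanning tree of
positive definite edges suffices for consensus, and clusters can be merged
by examining the null spaces along the paths between them \cite{trinh}. Path
tests of this kind have been organized into a Warshall-type algorithm, again
as sufficient conditions \cite{warshall}. Recently, Pan, Chen, Gong and Shao
\cite{pan} considered agreement on a prescribed subspace $\V$ and iterated a
path test to its fixed point, the \emph{limiting constraint network}. By
their main result \cite[Theorem~5]{pan}, consensus on $\V$ is equivalent to
the presence of a $\V$-spanning tree in that network.

However, this equivalence is obtained under the assumption, made just before
the theorem, that all null spaces are spanned by subsets of a common basis.
This already excludes three planes through a line in $\R^3$. Related results
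in other fields rest on similar assumptions. Path consistency computes the
tightest constraints of a constraint network under a distributive law
\cite{montanari}. For generalized splines over an integral domain, path sums
describe the attainable differences on every graph if and only if the ideals
form a distributive lattice \cite{udp}. Closest to our sufficient condition
is the theorem of Anders, Crans, Foster-Greenwood, Mellor and Tymoczko
\cite[Theorem~3.5]{anders}: over a direct sum of rings, in each of which any
two nonzero ideals meet nontrivially, all splines are constant if and only
if there is a suitable spanning tree for each summand. These results leave
open which null spaces make the criterion of \cite{pan} valid.

\textit{Contribution Statement:} We answer this question for every family
$\F$ of permitted null spaces, finite or infinite, and every nonzero $\V$.
The criterion is valid on all connected undirected networks with null spaces
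in $\F$ if and only if $(\F,\V)$ satisfies a \emph{pivot condition}
(Theorem~\ref{thm:iff}). This is a triangular condition which requires
neither distributivity nor a direct sum decomposition. Its sufficiency
strictly extends \cite[Theorem~5]{pan}, and reduces subspace consensus to at
most $d$ connectivity tests (Theorem~\ref{thm:suff}). Its necessity comes
from a sharp bound that needs no hypothesis on $\F$: the limiting null
spaces of a network achieving consensus on $\V$ lie in a \emph{residual
subspace} determined by $(\F,\V)$, and when this subspace is nonzero, those
of a suitable Cayley graph over a finite field span it
(Theorem~\ref{thm:sharp}). We also prove that the criterion is valid for all
$\V$ simultaneously if and only if $\F$ has a common basis
(Theorem~\ref{thm:all}).

Notation is collected in \S\ref{sec:pre}. In \S\ref{sec:mot} we recall the
criterion and pose the problem. The results are stated and proved in
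\S\ref{sec:main}, and \S\ref{sec:con} closes the paper.

\section{Notation and Preliminaries}\label{sec:pre}

\subsection{Notations}

We write $\underline{n}=\{1,\dots,n\}$, and $\be_1,\dots,\be_d$ for the
standard basis of $\R^d$. For a subspace $U\subseteq\R^d$, the symbols
$U^\perp$, $\mathrm{P}_U$ and $U_{\mathbb C}$ stand for its orthogonal
complement, the orthogonal projection onto it, and its complex span in
$\mathbb C^d$. The intersection of an empty collection of subspaces is
$\R^d$.

A family of subspaces has a \emph{common basis} if some basis of $\R^d$
contains a spanning set of each member. Any two subspaces have a common
basis. Three subspaces with a common basis obey the distributive law
\begin{equation}\label{eq:dist}
N_3\cap(N_1+N_2)=(N_3\cap N_1)+(N_3\cap N_2).
\end{equation}

\subsection{Matrix-Weighted Networks}

Throughout, a network $\G=(\mathcal V,\E,A)$ is a finite, simple,
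undirected and connected graph on $n\ge2$ nodes in which each edge $e=(i,j)$
carries a nonzero symmetric positive semi-definite matrix
$A_e=A_{ij}=A_{ji}\in\R^{d\times d}$. We put $N_e=N_{ij}=\nul(A_{ij})$. The
neighbors of $i$ form the set $\mathcal N_i$, and the simple paths from $i$
to $j$ form the set $\mathcal Q_{ij}$. The Laplacian $L$ has diagonal blocks
$\sum_{j\in\mathcal N_i}A_{ij}$, blocks $-A_{ij}$ at the edges, and zero
blocks elsewhere. A spanning tree is a \emph{$\V$-spanning tree} if
$N_e\subseteq\V^\perp$ for each of its edges. An $\R^d$-spanning tree is
called a \emph{positive spanning tree}.

The letter $\F$ always denotes a set of proper subspaces of $\R^d$, possibly
infinite. An \emph{$\F$-network} is a network with $N_e\in\F$ for all
$e\in\E$. The letter $\V$ always denotes a nonzero subspace of $\R^d$.

\section{Motivation and Problem Formulation}\label{sec:mot}

The agents have states $x_i\in\R^d$ and run the protocol
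\begin{equation}\label{eq:protocol}
\dot x_i=\sum_{j\in\mathcal N_i}A_{ij}(x_j-x_i),\qquad i\in\mathcal V,
\end{equation}
that is, $\dot x=-Lx$.

\begin{defn}[\cite{pan}]
The network achieves \emph{subspace consensus on $\V$} if
$\mathrm P_{\V}(x_i(t)-x_j(t))\to0$ for all $i,j\in\mathcal V$ and all
initial states.
\end{defn}

Since $x^\top Lx=\sum_{(i,j)\in\E}(x_i-x_j)^\top A_{ij}(x_i-x_j)$, the
symmetric matrix $L$ is positive semi-definite, and $x(t)$ tends to the
orthogonal projection of $x(0)$ onto $\nul(L)$. This gives the following
known description.

\begin{lem}[\cite{trinh,pan}]\label{lem:null}
A vector $x$ lies in $\nul(L)$ if and only if $x_i-x_j\in N_{ij}$ on every
edge. The network achieves subspace consensus on $\V$ if and only if
$x_i-x_j\in\V^\perp$ for all $x\in\nul(L)$ and all $i,j\in\mathcal V$.
\end{lem}

The iteration of \cite{pan} starts from $T^{(0)}_e=N_e$ and sets
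\begin{equation}\label{eq:iter}
T^{(l+1)}_{ij}=\bigcap_{q\in\mathcal Q_{ij}}\ \sum_{e\in q}T^{(l)}_e,
\qquad(i,j)\in\E.
\end{equation}
An edge is a path between its own ends, so these subspaces decrease with $l$
and eventually become constant. Denote the limits by $T^*_e$. The
\emph{limiting constraint network} $\G^*$ has the same graph as $\G$, with
weights whose null spaces are the $T_e^*$. We abbreviate
\[
S(\G)=\sum_{e\in\E}T_e^*.
\]
The next lemma collects what we need from \cite[Theorems~3 and~4]{pan}.

\begin{lem}[\cite{pan}]\label{lem:tree}
For any network, the following are equivalent: (a) $\G^*$ has a
$\V$-spanning tree; (b) all spanning trees of $\G^*$ are $\V$-spanning
trees; (c) $S(\G)\subseteq\V^\perp$. Each of them implies subspace consensus
on $\V$.
\end{lem}

\begin{proof}
Clearly (c) implies (b), and (b) implies (a). The limits are a fixed point
of \eqref{eq:iter}, so $T^*_{ij}\subseteq\sum_{e\in q}T^*_e$ for each
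$q\in\mathcal Q_{ij}$. Taking $q$ in a $\V$-spanning tree shows that (a)
implies (c). If $x\in\nul(L)$, then telescoping along paths and induction on
$l$ give $x_i-x_j\in T^{(l)}_{ij}$ on every edge. By connectedness all
differences $x_i-x_j$ lie in $S(\G)$, and Lemma~\ref{lem:null} applies.
\end{proof}

The converse of the last assertion is the subject of this paper.

\begin{defn}
The spanning-tree criterion is \emph{exact for $(\F,\V)$} if $\G^*$ has a
$\V$-spanning tree whenever $\G$ is an $\F$-network that achieves subspace
consensus on $\V$.
\end{defn}

In these terms, \cite[Theorem~5]{pan} says that the criterion is exact when
$\F$ has a common basis. Some hypothesis is needed, as the following example
shows.

\begin{example}\label{ex:fail}
Let $d=3$ and $\F_0=\{P_1,P_2,P_3,\Lambda\}$, where
\begin{align*}
P_1&=\spn\{\be_1,\be_3\},&P_2&=\spn\{\be_1,\be_2+\be_3\},\\
P_3&=\spn\{\be_1,\be_2-\be_3\},&\Lambda&=\spn\{\be_2\}.
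\end{align*}
Take $\V=\spn\{\be_2,\be_3\}$ and the complete graph on four nodes with
$N_{12}=N_{34}=P_1$, $N_{13}=N_{24}=P_2$ and $N_{14}=N_{23}=P_3$. Adjacent
edges carry different planes, whose sum is $\R^3$. Hence $T_e^*=N_e$ for all
$e$, and $\G^*$ has no $\V$-spanning tree.

Now let $x\in\nul(L)$. The vector $x_1+x_2-x_3-x_4$ equals both
$(x_1-x_3)+(x_2-x_4)$ and $(x_1-x_4)+(x_2-x_3)$, so it lies in
$P_2\cap P_3=\V^\perp$. In the same way, $x_1-x_2+x_3-x_4$ and
$x_1-x_2-x_3+x_4$ lie in $\V^\perp$. Adding these three vectors in pairs
gives $x_1-x_j\in\V^\perp$ for all $j$. Thus subspace consensus on $\V$ is
achieved, and the criterion misses it.
\end{example}

Nevertheless, we shall see that the criterion is exact for $(\F_0,\R^3)$.
Exactness therefore depends on $\V$, and it can hold without a common basis.
Our problem is to find all pairs $(\F,\V)$ for which it holds.

\section{Main Results}\label{sec:main}

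We first introduce the condition and prove that it is sufficient. We then
show that it is necessary, and finally compare it with the common basis
assumption.

\begin{defn}\label{def:flag}
A \emph{$\V$-flag} of $\F$ of length $r\ge0$ is a chain of subspaces
$\R^d=Z_0\supsetneq Z_1\supsetneq\dots\supsetneq Z_r$, together with vectors
$v_1,\dots,v_r\in\R^d\setminus\V^\perp$, such that for all $N\in\F$ and
$k\in\underline r$,
\begin{equation}\label{eq:flag}
v_k\in N\qquad\text{or}\qquad N\cap Z_{k-1}\subseteq Z_k.
\end{equation}
The pair $(\F,\V)$ satisfies the \emph{pivot condition} if some $\V$-flag
has $Z_r\subseteq\V^\perp$.
\end{defn}

\begin{rem}\label{rem:echelon}
Necessarily $r\le d$. If $Z_k$ consists of the vectors whose first $k$
coordinates vanish, then $N\cap Z_{k-1}\not\subseteq Z_k$ means that a row
echelon basis of $N$ has a pivot in position $k$. So \eqref{eq:flag} asks
the members with a pivot in the same position to share a vector outside
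$\V^\perp$. That vector need not lie in $Z_{k-1}$, and the $v_k$ need not be
independent.
\end{rem}

\begin{example}\label{ex:families}
The pivot condition holds in each of the following cases.

(a) \emph{A common basis, with any $\V$.} Order the basis
$\phi_1,\dots,\phi_d$ so that exactly the first $r$ vectors lie outside
$\V^\perp$. Take $v_k=\phi_k$ and $Z_k=\spn\{\phi_{k+1},\dots,\phi_d\}$.

(b) \emph{Direct sums.} Let $\R^d=W_1\oplus\dots\oplus W_r$ and
$v_k\in W_k\setminus\V^\perp$. Suppose each $N\in\F$ is the sum of the
subspaces $N\cap W_k$, and that $N\cap W_k$ is zero or contains $v_k$. Take
$Z_k=W_{k+1}\oplus\dots\oplus W_r$. This is the linear analogue of the
setting of \cite[Theorem~3.5]{anders}.

(c) \emph{The pair $(\F_0,\R^3)$.} Take the chain
$\R^3\supsetneq\Lambda\supsetneq\{0\}$ with $v_1=\be_1$ and $v_2=\be_2$. The
same flag works if all planes containing $\be_1$ are added to $\F_0$.

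(d) \emph{Any three weights of rank less than $d/2$, with $\V=\R^d$.} Their
null spaces $N_1,N_2,N_3$ meet pairwise in nonzero subspaces. For $k\le3$
put $Z_k=N_1\cap\dots\cap N_k$, and choose $v_k\ne0$ in the two $N_j$ with
$j\ne k$. If $Z_3\neq\{0\}$, add $Z_4=\{0\}$ with $0\ne v_4\in Z_3$. Discard
the steps with $Z_k=Z_{k-1}$.

Case (d) is not covered by (a) or (b). For generic weights of rank $2$ in
$\R^5$, the pairwise intersections are lines and $N_1\cap N_2\cap N_3=\{0\}$.
The two sides of \eqref{eq:dist} have dimensions $3$ and $2$, so there is no
common basis. In a decomposition as in (b), each $W_k$ would meet at most
two of the $N_j$ nontrivially, and this would produce a common basis.
\end{example}

Given a $\V$-flag and an $\F$-network $\G$, let $\G_k$ be the unweighted
graph on $\mathcal V$ formed by the edges $e$ with $A_ev_k\neq0$. Part (a)
of the next lemma is the usual cut argument, as in \cite{anders}. Part (b)
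shows that each round of \eqref{eq:iter} descends one step of the flag.

\begin{lem}\label{lem:descent}
Fix any $\V$-flag of $\F$, of length $r$, and any $\F$-network $\G$.

(a) If $\G$ achieves subspace consensus on $\V$, then $\G_1,\dots,\G_r$ are
connected.

(b) If $\G_1,\dots,\G_r$ are connected, then $T^{(k)}_e\subseteq Z_k$ for
all $e\in\E$ and $0\le k\le r$.
\end{lem}

\begin{proof}
(a) Suppose that $\G_k$ is disconnected. Put $x_i=v_k$ on one of its
components and $x_i=0$ elsewhere. Every edge $e$ of $\G$ leaving that
component has $v_k\in N_e$, so $x\in\nul(L)$. Since $v_k\notin\V^\perp$,
Lemma~\ref{lem:null} rules out subspace consensus.

(b) The claim is trivial for $k=0$. Assume it for $k-1$. An edge $e$ of
$\G_k$ has $v_k\notin N_e$, so \eqref{eq:flag} gives
\[
T_e^{(k-1)}\subseteq N_e\cap Z_{k-1}\subseteq Z_k.
\]
The ends of any edge $(i,j)\in\E$ are joined by a simple path in $\G_k$.
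Using this path in \eqref{eq:iter} yields $T^{(k)}_{ij}\subseteq Z_k$.
\end{proof}

\begin{thm}\label{thm:suff}
Let $(\F,\V)$ satisfy the pivot condition, and fix a $\V$-flag of length
$r\le d$ with $Z_r\subseteq\V^\perp$. For every $\F$-network $\G$, the
following are equivalent.

1) $\G$ achieves subspace consensus on $\V$.

2) $\G^*$ has a $\V$-spanning tree.

3) All spanning trees of $\G^*$ are $\V$-spanning trees.

4) The graphs $\G_1,\dots,\G_r$ are connected.

5) $T_e^{(r)}\subseteq\V^\perp$ for all $e\in\E$.
\end{thm}

\begin{proof}
Lemma~\ref{lem:descent} gives $1\Rightarrow4\Rightarrow5$. Statement 5
implies $S(\G)\subseteq\V^\perp$ because $T_e^*\subseteq T_e^{(r)}$. Hence
Lemma~\ref{lem:tree} gives $5\Rightarrow3\Rightarrow2\Rightarrow1$.
\end{proof}

\begin{example}
Consider the $\F_0$-network on four nodes with
$N_{12}=N_{23}=N_{34}=\Lambda$, $N_{13}=P_1$, $N_{14}=P_2$ and $N_{24}=P_3$.
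For the flag in Example~\ref{ex:families}(c), the graphs $\G_1$ and $\G_2$
are the paths $(1,2,3,4)$ and $(3,1,4,2)$, so full consensus is achieved.
Both rounds in statement 5 are needed. Indeed, a path with at least two
edges carries $\Lambda$ or two different planes, so $T^{(1)}_{12}=\Lambda$.
\end{example}

\begin{rem}\label{rem:local}
By Example~\ref{ex:families}(a), Theorem~\ref{thm:suff} contains
\cite[Theorems~5 and~6]{pan}. Statement 4 avoids enumerating paths.
Moreover, statements 1--3 remain equivalent if the pivot condition is assumed
only for the null spaces within each biconnected component. This is because
\eqref{eq:iter} runs separately in each component, and a steady state of a
component extends to $\G$ by making it constant on each attached branch.
\end{rem}

To treat the remaining pairs $(\F,\V)$, we ask how far a flag can be
continued.

\begin{defn}\label{def:pivot}
Fix $\F$. A \emph{pivot} of a subspace $Y\subseteq\R^d$ is a pair $(f,v)$,
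where $f$ is a nonzero linear functional on $Y$ and $v\in\R^d$, such that
every $N\in\F$ satisfies
\[
v\in N\qquad\text{or}\qquad f(N\cap Y)=\{0\}.
\]
It is a \emph{$\V$-pivot} if $v\notin\V^\perp$. The subspace $Y$ is
\emph{$\V$-pivot-free} if it has no $\V$-pivot.
\end{defn}

\begin{lem}\label{lem:res}
There is a largest $\V$-pivot-free subspace, which we call the
\emph{residual subspace} $\Res(\F,\V)$. It lies in every member of every
$\V$-flag, and it is the last member of some $\V$-flag. In particular, the
pivot condition holds if and only if $\Res(\F,\V)\subseteq\V^\perp$.
\end{lem}

\begin{proof}
Let $Y$ be $\V$-pivot-free and consider any $\V$-flag. Suppose that
$Y\subseteq Z_{k-1}$ but $Y\not\subseteq Z_k$. Choose a nonzero functional
$f$ on $Y$ that vanishes on $Y\cap Z_k$. If $v_k\notin N$, then
$N\cap Y\subseteq Y\cap Z_k$ by \eqref{eq:flag}. Thus $(f,v_k)$ is a
$\V$-pivot of $Y$, a contradiction. By induction, $Y$ lies in every member
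of the flag.

Next, start from $Z_0=\R^d$. As long as $Z_{k-1}$ has a $\V$-pivot $(f,v)$,
set $Z_k=\ker f$ and $v_k=v$. After at most $d$ steps this gives a $\V$-flag
whose last member is $\V$-pivot-free. By the first paragraph, that member
contains every $\V$-pivot-free subspace.
\end{proof}

\begin{rem}
The proof computes $\Res(\F,\V)$ greedily, and the choices made do not
affect the result. A subspace $Y$ has a $\V$-pivot if and only if some
intersection $P$ of at most $d-1$ members of $\F$ satisfies
$P\not\subseteq\V^\perp$ and $\sum_{N\not\supseteq P}(N\cap Y)\neq Y$.
Indeed, given $(f,v)$, one takes $P=\bigcap\{N\in\F:v\in N\}$. Given $P$,
one takes $v\in P\setminus\V^\perp$ and $f$ vanishing on the sum. For finite
$\F$ and fixed $d$, the pivot condition can therefore be checked with a
number of arithmetic operations polynomial in $|\F|$.
\end{rem}

The residual subspace measures exactly what the iteration can fail to
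eliminate.

\begin{thm}\label{thm:sharp}
Let $\F$ be any family of proper subspaces of $\R^d$, let $\V\ne\{0\}$, and
put $R=\Res(\F,\V)$.

1) Every $\F$-network $\G$ that achieves subspace consensus on $\V$
satisfies $S(\G)\subseteq R$.

2) If $R\neq\{0\}$, then some $\F$-network $\G$ achieves subspace consensus
on $\V$ and satisfies $S(\G)=R$. It can be chosen with at most $n_0(d)$
agents, where $n_0(d)$ depends only on $d$.
\end{thm}

The proof uses two lemmas. The first extracts a finite list of directions
from a $\V$-pivot-free subspace.

\begin{lem}\label{lem:witness}
Let $R$ be $\V$-pivot-free, of dimension $m\ge1$. There are
$s\le d+d^2+\dots+d^m$ pairs $(g_a,N_a)$, $a\in\underline s$, with
$N_a\in\F$ and $0\ne g_a\in N_a\cap R$, such that every nonzero functional
$f$ on $R$ satisfies
\begin{equation}\label{eq:witness}
\bigcap_{a:\,f(g_a)\ne0}N_a\subseteq\V^\perp.
\end{equation}
The vectors $g_a$ span $R$.
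\end{lem}

\begin{proof}
Say that a list of pairs \emph{serves} $f$ if \eqref{eq:witness} holds.
Lengthening the list preserves this property. We show by induction on $j$
that, for each $j$-dimensional space $E$ of functionals on $R$, some list of
at most $d+\dots+d^j$ pairs serves all nonzero $f\in E$. For $j=0$ the empty
list will do.

For $j\ge1$, fix a nonzero $f_0\in E$. Since $R$ has no $\V$-pivot,
\[
\bigcap\{N\in\F:f_0(N\cap R)\ne\{0\}\}\subseteq\V^\perp.
\]
Any intersection of subspaces of $\R^d$ is already the intersection of at
most $d$ of them. Select such members $N$, and for each choose
$g\in N\cap R$ with $f_0(g)\ne0$. These pairs serve every $f$ that is
nonzero on all the chosen vectors. Each remaining $f\in E$ lies in one of at
most $d$ spaces $\{f\in E:f(g)=0\}$, and these have dimension $j-1$.
Appending the lists for these spaces completes the induction. The case $j=m$
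gives \eqref{eq:witness}.

If the $g_a$ did not span $R$, some nonzero $f$ would vanish on all of them.
Then \eqref{eq:witness} would read $\R^d\subseteq\V^\perp$, contrary to
$\V\ne\{0\}$.
\end{proof}

The second lemma copies the linear dependencies among the $g_a$ into a
finite vector space. Part (i) is Rado's theorem that a representable matroid
is representable over a finite field \cite{rado}. We include its standard
proof.

\begin{lem}\label{lem:field}
Let nonzero vectors $g_1,\dots,g_s$ span a real space of dimension $m$.
There are a finite field $K$, of size bounded in terms of $s$, vectors
$h_1,\dots,h_s\in K^m$ and sets $C_1,\dots,C_s\subseteq K\setminus\{0\}$
with the following properties.

(i) For each $J\subseteq\underline s$, the rank of $(h_a)_{a\in J}$ over $K$
equals the rank of $(g_a)_{a\in J}$ over $\R$.

(ii) Each $C_a$ generates the additive group of $K$.

(iii) The sets $H_a=\{\pm c\,h_a:c\in C_a\}$ are pairwise disjoint.
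\end{lem}

\begin{proof}
Write the $g_a$ as the columns of a real $m\times s$ matrix. Consider the
subring of $\R$ generated by $1$, the entries of this matrix and the
inverses of its nonzero minors. Let $K$ be the quotient of this ring by a
maximal ideal. A field that is finitely generated as a ring is finite
\cite[Chapter~7, Exercise~6]{am}, so $K$ is finite. Let $h_a$ be the image
of the $a$-th column. Zero minors map to zero. Nonzero minors are units, so
they map to nonzero elements. This proves (i), and in particular $h_a\ne0$.

Ranks are unchanged by field extensions. We may therefore assume that
$|K|=p^\mu$, with $p$ prime and $p^\mu-1>2s\mu^2$. Let $B$ be a basis of $K$
over its prime field. We take $C_a=\alpha_aB$ with $\alpha_a\ne0$, which
ensures (ii), and choose the $\alpha_a$ in turn. The set
$H_1\cup\dots\cup H_{a-1}$ is closed under negation and has at most $2s\mu$
elements. For each of its elements $w$ and each $b\in B$, at most one
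$\alpha$ satisfies $\alpha b\,h_a=w$. So at most $2s\mu^2$ values of
$\alpha_a$ violate (iii), and an admissible nonzero value remains.

Finally, (i)--(iii) involve the $g_a$ only through the ranks of their
subfamilies. For given $s$ there are finitely many such rank functions.
Fixing one choice of data for each of them bounds $|K|$ in terms of $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For statement 1, apply Lemma~\ref{lem:descent} to a $\V$-flag ending in $R$,
which exists by Lemma~\ref{lem:res}.

For statement 2, let $m=\dim R$. Take the pairs $(g_a,N_a)$ from
Lemma~\ref{lem:witness}, and then $K$, $h_a$, $C_a$ and $H_a$ from
Lemma~\ref{lem:field}.

\textbf{Step 1: the network.} The node set is $K^m$. Join $z$ and $z'$ by an
edge of \emph{type} $a$ if $z'-z\in H_a$, and give this edge any positive
semi-definite weight with null space $N_a$. The sets $H_a$ are symmetric and
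disjoint, and do not contain $0$. Hence the graph is simple and undirected,
and each edge has one type. By (ii), the nodes $z$ and $z+c\,h_a$ are joined
by a walk of edges of type $a$ for every $c\in K$. By (i), the $h_a$ span
$K^m$, so the graph is connected. We have obtained an $\F$-network $\G$. Its
size $|K|^m$ is bounded in terms of $d$, since $m$ and $s$ are.

\textbf{Step 2: subspace consensus is achieved.} We use the character
decomposition familiar from the spectral theory of Cayley graphs
\cite{babai}. Let $x\in\nul(L)$. Summing along the walks of Step~1 gives
\begin{equation}\label{eq:line}
x_{z+ch_a}-x_z\in N_a
\qquad(z\in K^m,\ c\in K,\ a\in\underline s).
\end{equation}
Fix a nontrivial character $\psi$ of the additive group of $K$, and define
\[
\hat x_y=\sum_{z\in K^m}\psi(-y^\top z)\,x_z\in\mathbb C^d,
\qquad y\in K^m.
\]
Multiplying \eqref{eq:line} by $\psi(-y^\top z)$ and summing over $z$, we
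get
\[
\bigl(\psi(c\,y^\top h_a)-1\bigr)\,\hat x_y\in(N_a)_{\mathbb C}.
\]
If $y^\top h_a\neq0$, then some $c\in K$ makes the scalar factor nonzero.
Therefore
\begin{equation}\label{eq:fourier}
y^\top h_a\ne0\quad\Longrightarrow\quad\hat x_y\in(N_a)_{\mathbb C}.
\end{equation}

Let $y\ne0$ and $J=\{a:y^\top h_a=0\}$. The vectors $(h_a)_{a\in J}$ have
rank less than $m$, and by (i) so do $(g_a)_{a\in J}$. Choose a nonzero real
functional $f$ on $R$ that vanishes on the latter vectors. Every index $a$
with $f(g_a)\ne0$ lies outside $J$. By \eqref{eq:fourier}, the real and
imaginary parts of $\hat x_y$ lie in $N_a$ for all these indices, and so
they lie in $\V^\perp$ by \eqref{eq:witness}. Fourier inversion now gives
\[
x_z-x_{z'}=\frac1{|K|^m}\sum_{y\ne0}
\bigl(\psi(y^\top z)-\psi(y^\top z')\bigr)\hat x_y
\in(\V^\perp)_{\mathbb C}.
\]
The left side is real, so it belongs to $\V^\perp$. By Lemma~\ref{lem:null},
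$\G$ achieves subspace consensus on $\V$.

\textbf{Step 3: the iteration retains $R$.} We claim that
$g_a\in T_e^{(l)}$ for all $l$, all $a$, and all edges $e$ of type $a$. This
holds for $l=0$ because $g_a\in N_a$. Assume it for $l$. Let $e=(z,z')$ have
type $a$, let $q$ be any simple path from $z$ to $z'$, and let $J$ be the
set of types occurring on $q$.

The vector $z'-z$ is a nonzero multiple of $h_a$, and it is the sum of the
steps of $q$. Hence $h_a$ lies in the $K$-span of $(h_b)_{b\in J}$. Applying
(i) to $J$ and to $J\cup\{a\}$, we obtain
\[
g_a\in\spn\{g_b:b\in J\}\subseteq\sum_{e'\in q}T^{(l)}_{e'}.
\]
As $q$ was arbitrary, $g_a\in T_e^{(l+1)}$, which proves the claim. Every
type occurs in $\G$ and the $g_a$ span $R$, so $R\subseteq S(\G)$. The
reverse inclusion follows from Step~2 and statement 1.
\end{proof}

We can now answer the question posed in \S\ref{sec:mot}.

\begin{thm}\label{thm:iff}
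For any family $\F$ of proper subspaces of $\R^d$ and any $\V\ne\{0\}$, the
following are equivalent.

1) The pair $(\F,\V)$ satisfies the pivot condition.

2) For every $\F$-network $\G$, subspace consensus on $\V$ is achieved if
and only if $\G^*$ has a $\V$-spanning tree.

3) The equivalence in 2) holds for all $\F$-networks with at most $n_0(d)$
agents.
\end{thm}

\begin{proof}
Theorem~\ref{thm:suff} gives $1\Rightarrow2$, and $2\Rightarrow3$ is
trivial. If statement 1 fails, then $R=\Res(\F,\V)$ is not contained in
$\V^\perp$, by Lemma~\ref{lem:res}. In particular $R\ne\{0\}$. The network
of Theorem~\ref{thm:sharp} then achieves subspace consensus on $\V$ and has
$S(\G)=R\not\subseteq\V^\perp$. By Lemma~\ref{lem:tree}, statement 3 fails.
\end{proof}

\begin{rem}
The necessity in Theorem~\ref{thm:iff} concerns hypotheses on $(\F,\V)$ that
must work on every graph. When the pivot condition fails, the criterion may
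still be correct on particular networks. For instance, it is correct on all
trees by Remark~\ref{rem:local}, as already noted in \cite{pan}.
\end{rem}

The condition takes a simple form for full consensus, and also for weights
of nullity one, such as those used with bearing measurements.

\begin{cor}
Consensus is equivalent to the existence of a positive spanning tree in
$\G^*$, for all $\F$-networks $\G$, if and only if there is an ordered basis
of $\R^d$ in which, for each $k\in\underline d$, the members of $\F$ with an
echelon pivot in position $k$ have a nonzero intersection.
\end{cor}

\begin{proof}
Let $\V=\R^d$. A step $Z_{k-1}\supsetneq Z_k$ of a flag can be subdivided
arbitrarily, reusing $v_k$, without violating \eqref{eq:flag}. So the pivot
condition holds if and only if some $\V$-flag has length $d$. In a suitable
basis, the members of such a flag are the coordinate subspaces of
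Remark~\ref{rem:echelon}. Now apply Theorem~\ref{thm:iff}.
\end{proof}

\begin{cor}
Let $\F$ consist of lines. The criterion is exact for $(\F,\V)$ if and only
if every line of $\F$ that lies in the span of the other lines of $\F$ is
orthogonal to $\V$.
\end{cor}

\begin{proof}
Suppose that a line $\Lambda\in\F$ with $\Lambda\not\subseteq\V^\perp$ lies
in the span of the others. Take a minimal linearly dependent set of lines of
$\F$ that includes $\Lambda$, and let $Y$ be its span. After removing any
one line, the rest still span $Y$. So a nonzero functional on $Y$ is nonzero
on two distinct lines of $\F$, and every pivot $(f,v)$ of $Y$ has $v=0$.
Thus $\Lambda\subseteq Y\subseteq\Res(\F,\V)$, and the pivot condition
fails.

Otherwise, each line of $\F$ not orthogonal to $\V$ lies outside the span of
the others. There are at most $d$ such lines. Pass from $\R^d$ to the span
of $\F$, if it is smaller, with any $v_1\notin\V^\perp$. Then delete these
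lines one at a time, each time passing to the span of the remaining lines
and taking a generator of the deleted line as $v_k$. This is a $\V$-flag
ending inside $\V^\perp$. In both cases Theorem~\ref{thm:iff} applies.
\end{proof}

It remains to locate the common basis assumption within this picture. A
pivot $(f,v)$ of $\R^d$ with $v\ne0$ is a rank-one map $w\mapsto f(w)v$ that
leaves every member of $\F$ invariant. The link between such maps and
distributivity is classical in the theory of subspace lattices
\cite{longstaff}, and it suggests the following argument.

\begin{thm}\label{thm:all}
For any family $\F$ of proper subspaces of $\R^d$, the following are
equivalent.

1) $\F$ has a common basis.

2) The criterion is exact for $(\F,\V)$ for every $\V\ne\{0\}$.

3) The criterion is exact for $(\F,\V)$ for every line $\V$.
\end{thm}

\begin{proof}
Example~\ref{ex:families}(a) and Theorem~\ref{thm:suff} give
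$1\Rightarrow2$, and $2\Rightarrow3$ is trivial. Suppose that $\F$ has no
common basis. We construct a line $\V$ for which exactness fails.

A \emph{splitting} is a decomposition $\R^d=X\oplus Y$, with a basis $\Phi$
of $X$, such that each $N\in\F$ is the sum of $N\cap Y$ and the span of a
subset of $\Phi$. The choice $Y=\R^d$ is a splitting. Take one with $\dim Y$
minimal. Then $Y\ne\{0\}$, since there is no common basis. Let $\mathcal P$
be the set of pivots $(f,v)$ of $Y$ with $v\in Y$. It has two properties.

(P1) \emph{If $(f,v)\in\mathcal P$, then $f(v)=0$.} Otherwise
$Y=\spn\{v\}\oplus\ker f$. For $N\in\F$, the subspace $N\cap Y$ equals
$\spn\{v\}\oplus(N\cap\ker f)$ if $v\in N$, and equals $N\cap\ker f$ if
$v\notin N$. Adding $v$ to $\Phi$ and replacing $Y$ by $\ker f$ would
contradict minimality.

(P2) \emph{If $(f,v),(f',v')\in\mathcal P$ and $f(v')\ne0$, then
$(f',v)\in\mathcal P$.} Indeed, if $f'(N\cap Y)\ne\{0\}$, then
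$v'\in N\cap Y$. Hence $f(N\cap Y)\ne\{0\}$, and so $v\in N$.

Let $Y_1=\spn\{v:(f,v)\in\mathcal P\}$. We claim that $Y_1\ne Y$. If
$Y_1=Y$, we can choose $(f_1,v_1)\in\mathcal P$ with $v_1\ne0$, and then
recursively $(f_{l+1},v_{l+1})\in\mathcal P$ with $f_l(v_{l+1})\ne0$. By
(P2) and induction on $l$, we have $(f_l,v_k)\in\mathcal P$ whenever
$k\le l$. By (P1), $f_l$ vanishes on $v_1,\dots,v_l$, although it does not
vanish on $v_{l+1}$. The infinite sequence $v_1,v_2,\dots$ is then linearly
independent, which is impossible.

We may therefore choose a line $\V$ orthogonal to $X+Y_1$. Let $\Pi$ be the
projection onto $Y$ along $X$. It maps each $N\in\F$ into itself. Hence, if
$(f,v)$ is any pivot of $Y$, then $(f,\Pi v)\in\mathcal P$, and so
$v\in X+Y_1\subseteq\V^\perp$. This shows that $Y$ is $\V$-pivot-free. Also
$Y\not\subseteq\V^\perp$, because $X\subseteq\V^\perp$ and $X+Y=\R^d$. By
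Lemma~\ref{lem:res} and Theorem~\ref{thm:iff}, the criterion is not exact
for $(\F,\V)$.
\end{proof}

\section{Concluding Remarks}\label{sec:con}

We have determined the families of null spaces for which the limiting
constraint network decides consensus on a given nonzero subspace over all
connected undirected graphs. They are those satisfying the pivot condition,
and for them at most $d$ connectivity tests give the answer. For any other
family, the residual subspace describes the worst failure of the iteration.
The common basis assumption of \cite{pan} corresponds precisely to exactness
for all subspaces at once.

Our necessity results concern the iteration \eqref{eq:iter}. We have not
determined whether tests that also keep constraints between non-adjacent
agents are exact for more families, and we have not sought a good value for
$n_0(d)$.

\end{document}
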